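# Stochastic Forward–Backward Deconvolution with Imperfect Denoisers: Tight Limits on Accuracy and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model can be trained on noisy data by alternately denoising the dataset and retraining on the result. For this method, Stochastic Forward–Backward Deconvolution (SFBD), Lu, Wu and Yu bounded the characteristic-function error of the best of $K$ iterates by $O(\sqrt{M_0/K})$, where $M_0$ is the pretraining error. Their proof assumes that every retraining step is exact. We determine what remains true when each step only reaches excess score-matching loss $\varepsilon$ on its own training distribution. As in their analysis, noisy data are unlimited and the backward SDE is solved exactly.

Let $n=\min\{K,\log(1/\varepsilon)\}$. We show that the worst-case error of the best iterate at unit frequency is $\Theta(\sqrt{M_0/n})$ when $1\le M_0\le n/800$. We then show that, for certain well-separated mixtures in dimension at least two, a run started at the true distribution can collapse onto a single distant point in $O(\log^3(1/\varepsilon))$ iterations. The exponent 3 is optimal. For every data distribution, a run with $M_0\le\varepsilon$ matches the noisy distribution to total variation $\varepsilon^{\Omega(1)}$ for $\Omega(\log^3(1/\varepsilon))$ iterations.

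## 1 Introduction

Training generative models on corrupted samples is attractive when the clean samples are sensitive or unavailable. Lu et al. (2025) proposed SFBD for data corrupted by Gaussian noise. Starting from a pretrained denoiser, it runs the backward diffusion from the noisy samples, fits the denoiser to the outputs, and repeats. Their Proposition 2 gives convergence at rate $\sqrt{M_0/K}$, provided that each fit reaches the exact optimum.

No network meets this condition. Lu et al. observe that additional iterations eventually stop helping, and they attribute this to accumulated sampling and training errors. It is therefore natural to seek a version of their guarantee that tolerates a training error $\varepsilon$. The theory of inexact first-order methods suggests an extra term such as $\varepsilon^{c}$ for the best iterate, and $K\varepsilon$ for the last one.

We show that both are impossible. The denoiser is *trained* on noisy versions of its predecessor's outputs, but it is *applied* to the real noisy data. Its loss barely constrains what it does to real samples that those outputs no longer cover. Such samples can be placed where they cause further samples to lose coverage, and this creates a feedback loop.

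We determine the strength of this loop up to constants. Write $\ell=\log(1/\varepsilon)$.

First, a training error of $\varepsilon$ supports only about $\ell$ useful iterations in the worst case. The bound of Lu et al. holds with $K$ replaced by $\min\{K,\ell\}$, up to a constant factor and an additive power of $\varepsilon$ (Proposition 1). Data with two atoms show that this is tight at unit frequency for $1\le M_0\le\min\{K,\ell\}/800$ (Theorem 1).

Second, even perfect pretraining can be erased in $O(\ell^3)$ iterations. This happens for a family of separated mixtures, depending on $\varepsilon$, that includes smooth densities in the plane (Theorem 2). For no data distribution can it happen in $o(\ell^3)$ iterations (Proposition 2). To prove the latter, we construct a potential that grows by a factor of only $1+O(\ell^{-2})$ per iteration, up to an additive power of $\varepsilon$.

All results concern the population version of SFBD. The lower bounds are worst case over denoisers that meet the loss tolerance.

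## 2 Related Work

With exact updates, SFBD is the EM iteration for a mixing distribution, also known as the Richardson–Lucy algorithm (Richardson, 1972; Lucy, 1974). Its convergence theory goes back to Csiszár and Tusnády (1984), and Aubin-Frankowski et al. (2022) derive an $O(1/K)$ likelihood rate through mirror descent. Generalized EM allows an inexact fit of the *prior*, followed by exact posterior inference (Dempster et al., 1977; Kunstner et al., 2021). In SFBD the *posterior sampler* is what is fitted, on the model's own samples, as in the wake–sleep algorithm (Hinton et al., 1995).

The closest results allow imperfect networks but measure their errors under the true distribution. Lu, Lo and Yu (2026) prove convergence of a damped variant of SFBD when errors measured under the true path law are summable. For DiffEM, Hosseintabar et al. (2025) obtain an additive error term for the best iterate and linear accumulation for the last. Their errors are averaged over true observations or true clean–noisy pairs. Modi et al. (2026) prove a stable contraction under Lipschitz and conditioning assumptions, and they point out that their error is not measured on the training distribution. Our lower bounds show that this distinction matters: additive and linear error bounds both fail for the loss that is actually minimized. Our upper bounds use only that loss and make no coverage or conditioning assumption.

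Compounding errors under distribution shift are familiar from imitation learning (Ross and Bagnell, 2010). Khelifa et al. (2026) study error propagation in diffusion models that are retrained on their own generations. In SFBD every iteration starts again from real observations, so the dynamics are different.

Our construction uses Markovian projection (Gyöngy, 1986; Brunick and Shreve, 2013), which Peluchetti (2023) applied to generative modelling. Our potential is modelled on the dual of unbalanced entropic transport (Chizat et al., 2018), with a different penalty. Lu, Yu and Lo (2026) earlier connected SFBD to one-sided entropic transport.

## 3 Preliminaries

This section fixes the notation and defines SFBD with imperfect denoisers.

### 3.1 Diffusion Models

We measure length in units of the corruption level $\sigma_\zeta$ and index time by the noise variance $t\in[0,1]$. Let $h_t$ be the density of $\mathcal N(0,tI)$ on $\mathbb R^d$, and let $h=h_1$. For a finite nonzero measure $\mu$, put
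$$\mu_t=\mu*h_t,\qquad s_\mu(x,t)=\nabla\log\mu_t(x),\qquad P_\mu(dx\mid y)=\frac{h(y-x)\,\mu(dx)}{\mu_1(y)}.$$

A denoiser $D$ defines the field $s(x,t)=(D(x,t)-x)/t$ and the backward SDE
$$dX_t=-s(X_t,t)\,dt+d\bar W_t,\tag{1}$$
run from $t=1$ to $t=0$. We call $s$ *admissible* if it has two properties:

- On each interval $[t_0,1]$ with $t_0>0$, it is locally Lipschitz and of linear growth in $x$, uniformly in $t$.
- For almost every starting point, $X_0=\lim_{t\downarrow0}X_t$ exists almost surely.

We write $Q_s(\cdot\mid y)$ for the law of $X_0$ given $X_1=y$.

The *excess loss* of $s$ on a training distribution $\mu$ is
$$\mathcal E(s;\mu)=\frac12\int_0^1\mathbb E_{\mu_t}\|s(\cdot,t)-s_\mu(\cdot,t)\|^2\,dt.$$
This is the denoising loss in excess of its minimum, with the weighting that Lu et al. (2025) use to define $M_0$. We need two standard consequences of Girsanov's theorem.

**Fact 1.** *Let $\mu,\nu$ be probability measures and let $s$ be admissible. Then*
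$$\int D_{\rm KL}\big(P_\mu(\cdot\mid y)\,\|\,Q_s(\cdot\mid y)\big)\,\mu_1(y)\,dy\le\mathcal E(s;\mu).$$
*Moreover, $Q_{s_\nu}=P_\nu$ and $\mathcal E(s_\nu;\mu)\le D_{\rm KL}(\mu\|\nu)$.*

(Proofs are in the appendices.)

### 3.2 SFBD with Imperfect Denoisers

Let $p$ be the data distribution and $q=p*h$ the noisy distribution. Backward sampling with $s$ produces the distribution
$$S(s)=\int Q_s(\cdot\mid y)\,q(y)\,dy.$$
A *run* is a sequence of admissible fields $s_0,s_1,\dots$, with
$$p^{(k+1)}=S(s_k),\qquad q^{(k)}=p^{(k)}*h,\qquad M_0=\mathcal E(s_0;p).$$
The run is **$\varepsilon$-accurate** if $\mathcal E(s_k;p^{(k)})\le\varepsilon$ for every $k\ge1$. Throughout, $\ell=\log(1/\varepsilon)$.

Let $\Phi_\mu$ denote the characteristic function of $\mu$. By the convolution theorem,
$$\Delta_k(u):=|\Phi_p(u)-\Phi_{p^{(k)}}(u)|\le2e^{\|u\|^2/2}\,{\rm TV}(q,q^{(k)}).\tag{2}$$
For $\varepsilon=0$, Lu et al. (2025) prove
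$$\min_{1\le k\le K}\Delta_k(u)\le e^{\|u\|^2/2}\sqrt{2M_0/K}.\tag{3}$$

### 3.3 Proper Denoisers

We call a run **$\varepsilon$-proper** if each $s_k$ equals $s_{\nu_k}$ for a probability measure $\nu_k$, and $D_{\rm KL}(p^{(k)}\|\nu_k)\le\varepsilon$ for $k\ge1$. These denoisers are posterior means, so they satisfy the consistency constraints of Daras et al. (2023, 2024) exactly. By Fact 1, an $\varepsilon$-proper run is $\varepsilon$-accurate.

## 4 Theoretical Limits of Imperfect Denoising

This section gives the two lower bounds. The first applies to every iterate, so early stopping cannot avoid it. It holds even for proper runs.

**Theorem 1.** *Let $\ell\ge180$, $n=\min\{K,\ell\}$ and $1\le M\le n/800$. There are a distribution $p$ on $\mathbb R$ with at most two atoms and an $\varepsilon$-proper run with $M_0\le M$ such that*
$$\min_{1\le k\le K}\Delta_k(1)\ge\frac1{120}\sqrt{\frac Mn}.$$
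*If $K\ge\ell$, the same lower bound holds for $\Delta_k(1)$ at every $k\ge1$.*

Thus (3) cannot be extended to imperfect training by adding a power of $\varepsilon$. To guarantee a small error $\delta$ from $M_0\le1$, the training loss must be $\exp(-\Omega(\delta^{-2}))$.

The second bound shows that the iteration can also destroy a correct model.

**Theorem 2.** *There are universal constants $C,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $d\ge2$. Let $c_1,\dots,c_N,b^*\in\mathbb R^d$ have norms at most $1/\varepsilon$ and pairwise distances at least $2000\sqrt\ell$. Let $p=\sum_jw_j\pi_j$, where $\pi_j$ is any distribution on the closed ball $B(c_j,\frac12)$ and the weights satisfy*
$$\varepsilon^8\le w_j\le\max\Big\{\varepsilon^7,\ \frac{w_1+\dots+w_{j-1}}{100}\Big\}.\tag{4}$$
*Then for every $K\ge C\ell^3$ there is an $\varepsilon$-accurate run with $M_0=0$ such that*
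$$p^{(K)}(\{b^*\})\ge1-\varepsilon\qquad\text{and}\qquad{\rm TV}(q,q^{(K)})\ge1-\varepsilon.$$

Condition (4) holds for equal weights when $\varepsilon^{-7}\le N\le\varepsilon^{-8}$. It can also be met with only $N=O(\ell)$ components. Take the first 100 weights equal, set $w_j=(w_1+\dots+w_{j-1})/100$ afterwards, and choose $N$ so that $w_1\in[\varepsilon^8,\varepsilon^7]$. Placing smooth bumps on a square grid then gives a $C^\infty$ density supported in a planar disc of radius $O(\ell)$.

**Where the three logarithms come from.** Call a cluster *free* when the current iterate has almost no mass near it. Its noisy samples can then be sent elsewhere at negligible loss. We deposit them next to another cluster, where they take over that cluster's posterior, and we move the deposit slowly outwards.

1. The mass left behind needs about $\ell$ iterations to decay below the loss tolerance.
2. During this time the deposit can advance by about $1/\sqrt\ell$. It must travel about $\sqrt\ell$ to free the cluster, which takes about $\ell$ such periods.
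3. Each round of this kind multiplies the free mass by a constant, so about $\ell$ rounds free everything.

## 5 Matching Guarantees for SFBD

We now show that neither lower bound can be improved beyond constants. The results hold in every dimension and for every data distribution.

**Proposition 1.** *Let $\ell\ge180$. Every $\varepsilon$-accurate run satisfies*
$$\min_{1\le k\le K}{\rm TV}(q,q^{(k)})^2\le2M_0\Big(\frac1K+\frac{13}\ell\Big)+15\,\varepsilon^{1/6}.$$
*Hence there is one $k\le K$ such that, for all $u\in\mathbb R^d$,*
$$\Delta_k(u)\le e^{\|u\|^2/2}\bigg(11\sqrt{\frac{M_0}{\min\{K,\ell\}}}+8\,\varepsilon^{1/12}\bigg).$$

Since $\varepsilon^{1/12}\le\ell^{-1/2}$, this matches Theorem 1 up to a constant over the whole range of that theorem.

**Proposition 2.** *Let $\ell\ge180$. Every $\varepsilon$-accurate run with $M_0\le\varepsilon$ satisfies, for all $k\ge1$,*
$${\rm TV}(q,q^{(k)})\le\ell\,\varepsilon^{1/8}\exp\big(80k/\ell^2\big).$$
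*In particular, ${\rm TV}(q,q^{(k)})\le\ell\,\varepsilon^{1/16}$ for all $k\le\ell^3/1280$.*

Together with Theorem 2, this determines the worst-case breakdown time.

**Corollary 1.** *Fix $d\ge2$. Let $K^*(\varepsilon)$ be the smallest $k$ for which some distribution on $\mathbb R^d$ and some $\varepsilon$-accurate run with $M_0\le\varepsilon$ have ${\rm TV}(q,q^{(k)})\ge\frac12$. As $\varepsilon\to0$,*
$$K^*(\varepsilon)=\Theta\big(\log^3(1/\varepsilon)\big),$$
*with constants independent of $d$.*

**The potential.** The exact analysis tracks $D_{\rm KL}(p\|p^{(k)})$. A truncation of this quantity proves Proposition 1. However, its recursion allows growth by a factor $1+O(1/\ell)$ per step, which certifies only about $\ell^2$ iterations. For Proposition 2 we use
$$\Psi(\mu)=\sup_{0<g\le e^{2T}}\bigg\{\int q\log g-\frac1T\int\Big(e^{T(1-1/(g*h))}-1\Big)d\mu\bigg\},\qquad T=\frac\ell{12}.\tag{5}$$
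The uncovered part of the noisy data has mass at most $\Psi/(T-1)$. Placing a unit of mass adversarially raises $\Psi$ by at most $1/T$. These two facts give the growth factor $1+O(\ell^{-2})$.

**Relationship to the consistency constraints.** Proper denoisers cannot produce the fast collapse of Theorem 2. The following is the classical generalized EM estimate, included for comparison.

**Proposition 3.** *An $\varepsilon$-proper run with $D_{\rm KL}(p\|\nu_0)\le\varepsilon$ satisfies $D_{\rm KL}(q\|q^{(K)})\le K\varepsilon$. For every $K$, there is such a run on Gaussian data with $D_{\rm KL}(q\|q^{(K)})\ge K\varepsilon/8$.*

Requiring the denoiser to be the posterior mean of a single well-fitted prior therefore raises the worst-case breakdown time from $\log^3(1/\varepsilon)$ to order $1/\varepsilon$. By Theorem 1, it does not remove the error floor.

**Other corruption processes.** The total variation bounds in Propositions 1 and 2 use the diffusion only through the first inequality of Fact 1. They hold for any corruption with a positive transition density, and any learned posterior sampler whose average KL error on its own training distribution is at most $\varepsilon$.

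**Scope.** Our lower bounds describe what a small training loss can certify. They do not assert that gradient training finds the denoisers we construct. The hard distributions depend on $\varepsilon$, and the constants are not optimized. We do not analyze finite noisy datasets, ODE samplers, or the variant that mixes clean samples into every update.

## 6 Conclusion

We determined how far the population guarantee for SFBD extends to imperfect training. In the worst case, an excess loss of $\varepsilon$ supports $\Theta(\log(1/\varepsilon))$ iterations of progress. In dimension at least two, it protects an accurate starting point for $\Theta(\log^3(1/\varepsilon))$ iterations. The breakdown time in dimension one remains open, because our construction moves samples around clusters.

## Impact Statement

This work is theoretical. It suggests that denoise-and-retrain pipelines should monitor their fit to the real noisy data as well as their training loss.

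## A Proofs Related to the Preliminaries

*Proof of Fact 1.* The forward process started from $\mu$, read backwards, solves (1) with field $s_\mu$. This gives $Q_{s_\mu}=P_\mu$.

On $[t_0,1]$, compare that process with the solution for $s$, both started from $\mu_1$. By Girsanov's theorem (see Lemma 2 of Lu et al., 2025), the divergence between their path laws is $\frac12\int_{t_0}^1\mathbb E_{\mu_t}\|s-s_\mu\|^2dt$. Project onto $(X_{t_0},X_1)$ and let $t_0\downarrow0$. Lower semicontinuity of the divergence gives the first claim.

For $s=s_\nu$, the chain rule bounds the same integral by $D_{\rm KL}(\mu_{t_0}\|\nu_{t_0})\le D_{\rm KL}(\mu\|\nu)$. ∎

We also record a Gaussian identity. For real numbers $\lambda_a$ summing to one, completing the square gives
$$\int\prod_ah(y-x_a)^{\lambda_a}dy=\exp\Big(-\frac12\sum_{a<b}\lambda_a\lambda_b\|x_a-x_b\|^2\Big).\tag{6}$$
Take the exponents $(1,1,-1)$ and apply Jensen's inequality. For every probability measure $\nu$,
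$$\int\frac{h(y-x)\,h(y-x')}{(\nu*h)(y)}\,dy\le\int e^{\langle x-z,\,x'-z\rangle}\,\nu(dz).\tag{7}$$

## B Proofs Related to the Lower Bounds

### B.1 Proof of Theorem 1

**Case $K<\ell$.** Let $a=\sqrt{M/(2K)}$, $p=\delta_0$ and $\nu_0=e^{-M}\delta_0+(1-e^{-M})\delta_a$. Use exact updates, $\nu_k=p^{(k)}$. Then $M_0\le D_{\rm KL}(p\|\nu_0)=M$.

By (7), each iteration multiplies the mass at $0$ by at most $e^{a^2}$. This mass is therefore at most $e^{-M/2}\le e^{-1/2}$ for $k\le K$. Comparing imaginary parts gives $\Delta_k(1)\ge(1-e^{-1/2})\sin a$, which implies the claim.

**Case $K\ge\ell$.** Set
$$a=\sqrt{\frac M{800\,\ell}}\le\frac1{800},\qquad R=\frac1{40a},\qquad\beta=80a^2,\qquad\tau=\varepsilon^2e^{-R^2}.$$
Then $\beta\ell=M/10$, $\beta R^2=1/20$ and $R^2\le\ell/2$. Let $p=(1-\beta)\delta_0+\beta\delta_R$ and
$$\nu_k=(1-\tau)\big((1-x_k)\delta_0+x_k\delta_a\big)+\tau\delta_R,$$
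where $x_0=\frac12$ and $x_k=p^{(k)}(\{a\})/p^{(k)}(\{0,a\})$ for $k\ge1$. The pretraining error satisfies
$$M_0\le D_{\rm KL}(p\|\nu_0)\le\log\frac2{1-\tau}+\beta(2\ell+R^2)\le0.75+\frac M5\le M.$$

All atoms lie in $[0,R]$, so (7) gives $p^{(k)}(\{R\})\le\tau e^{R^2}=\varepsilon^2$ for $k\ge1$. The measures $p^{(k)}$ and $\nu_k$ agree conditionally on $\{0,a\}$. Therefore
$$D_{\rm KL}(p^{(k)}\|\nu_k)\le\varepsilon^2\log\frac1\tau+\log\frac1{1-\tau}\le\varepsilon^2(3\ell+2)\le\varepsilon,$$
and the run is $\varepsilon$-proper.

We show by induction that the spurious atom $a$ keeps at least half of the mass. Let $\varsigma$ be the logistic function, and let $f(m)=\mathbb E\,\varsigma(m+aZ)$ for a standard normal $Z$. Then $f(0)=\frac12$. Since $\frac14-\frac{t^2}{16}\le\varsigma'(t)\le\frac14$, we have $\frac18\le f'\le\frac14$ on $[-1,1]$.

If $x_k\ge\frac12$, then $P_{\nu_k}(\{a\}\mid y)\ge\varsigma(ay-a^2/2)-P_{\nu_k}(\{R\}\mid y)$. Integrating against $q$ yields
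$$p^{(k+1)}(\{a\})\ge(1-\beta)f\big(-\tfrac{a^2}2\big)+\beta f\big(\tfrac1{40}-\tfrac{a^2}2\big)-\varepsilon^2\ge\frac12-\frac{a^2}8+\frac\beta{320}-\varepsilon^2\ge\frac12.$$
In particular $x_{k+1}\ge\frac12$.

Comparing imaginary parts gives $\Delta_k(1)\ge\frac12\sin a-\beta-\varepsilon^2\ge a/4$ for all $k\ge1$. Finally, $4\sqrt{800}<120$. ∎

### B.2 Proof of Theorem 2

Throughout this subsection, $\varepsilon$ is below a sufficiently small universal constant. Fix a unit vector $\mathbf e$ and set
$$A=40\sqrt\ell,\qquad L=\lceil7\ell\rceil,\qquad\eta=\frac1{2LA},\qquad\kappa=\varepsilon^9,\qquad\lambda=\varepsilon^{20}e^{-16/\varepsilon^2}.$$
Let $U_j=B(c_j,A)$. The centres are at least $50A$ apart, $N\le\varepsilon^{-8}$, and every ball $B(c_j,3A)$ lies in $B(0,2/\varepsilon)$. For a set $F$ of indices, write $w(F)=\sum_{j\in F}w_j$.

A *state* $(\mu,F,Z)$ consists of a probability measure $\mu$ on $\bigcup_jU_j$, a nonempty set $F$ of free indices, and a Borel set $Z$ of discarded locations. Writing $\mu^\circ=\mu|_{Z^c}$, we require:

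- **(S1)** $\mu(Z)\le\varepsilon^6$.
- **(S2)** For $j\in F$, the measure $\mu^\circ|_{U_j}$ is carried by the segment $c_j+[A-1,A]\,\mathbf e$.
- **(S3)** For each $j$, either $\mu^\circ(U_j)\ge w_j/2$, or $j\in F$ and $\mu^\circ(U_j)=0$.

A *deposit* is a measure $\tau$ of mass $w(F)$ with at most $N$ atoms and no other mass. Each atom must be either $b^*$, or a point $c_i+a\mathbf e$ with $\frac12\le a\le A$ such that $\mu|_{U_i}$ is carried by $\{x:\langle x-c_i,\mathbf e\rangle\le a-\eta\}$.

For a state, define
$$\nu=\mu^\circ+\lambda\,\mu|_Z,\qquad r_i(x)=w_i\int h(y-x)\frac{(\pi_i*h)(y)}{(\nu*h)(y)}\,dy,\qquad r=\sum_{i\notin F}r_i.$$
The measure $r_i\nu$ has mass $w_i$. It is the result of denoising cluster $i$ with the prior $\nu$.

The first lemma builds a denoiser that sends the free clusters to the deposit.

**Lemma 1.** *For every state and deposit there is an admissible $s$ with $\mathcal E(s;\mu)\le\varepsilon$ such that $\mu^+=S(s)$ satisfies*
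$$\mu^+\le r\nu+\tau+\kappa\mu,\qquad\mu^+(E)\ge(r\nu+\tau)(E)-\kappa\quad\text{for all Borel }E.\tag{8}$$

*Proof.* **Routes.** For $j\in F$, $x\in B(c_j,\frac12)$ and an atom $b$ of $\tau$, we define a path $m$ with $m(1)=x$ and $m(0)=b$. Let $\bar b=c_i+3A\mathbf e$ if $b\in U_i$, and let $\bar b=b^*$ otherwise. As $t$ decreases, the path moves at constant speed within each of the following intervals.

1. On $[\frac23,1]$ it moves straight from $x$ to $c_j$.
2. On $[\frac13,\frac23]$ it moves straight to $c_j-3A\mathbf e$ and then along the segment to $\bar b$. Each chord that this segment cuts from a ball $B(c_i,3A)$ is replaced by a shortest arc on the boundary of that ball. This is where we use $d\ge2$.
3. On $[2\varepsilon,\frac13]$ it rests at $\bar b$.
4. On $[\varepsilon,2\varepsilon]$ it moves straight to $b$, and on $[0,\varepsilon]$ it rests there.

The second piece has length at most $7/\varepsilon$. Hence $\|m(t)-tm'(t)\|\le\Lambda:=25/\varepsilon$ for almost every $t$.

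Fix $j$, $b$ and $t$. As $x$ varies, $m(t)$ ranges over a ball or a point. For every $i$, the distance from this set is:

- at least $A/2$ to the convex hull of the support of $\mu^\circ|_{U_i}$ if $t\ge2\varepsilon$, by (S2) and the detours;
- at least $\eta$ to the convex hull of the support of $\mu|_{U_i}$ if $t\le2\varepsilon$, by the definition of a deposit.

**The field.** Form a mixture, of total mass $1+\kappa$, of three kinds of backward processes.

(i) Start from $q^\circ=\sum_{i\notin F}w_i\,\pi_i*h$ and follow $s_\nu$. The measure at time 0 is $r\nu$. The density at time $t$ is $\nu_t\cdot\big(h_{1-t}*(q^\circ/\nu_1)\big)$.

(ii) For each $j\in F$ and each atom $b$, with mass $w_j\tau(\{b\})/w(F)$, draw $x\sim\pi_j$ and set $X_t=m(t)+W_t$, where $W$ is a standard Brownian motion. Given $x$, this process solves (1) with denoiser $m(t)-tm'(t)$. Together these components start from $q-q^\circ$ and end at $\tau$.

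(iii) Start from $\kappa\mu_1$ and follow $s_\mu$. This component ends at $\kappa\mu$.

Let $\rho_t$ be the total density at time $t$, and note that $\rho_t\ge\kappa\mu_t$. Define $s(x,t)$ as the average of the component fields, weighted by their densities at $(x,t)$.

All component denoisers are bounded by $\Lambda$, so the denoiser of $s$ is too. The densities are smooth in $x$, with locally uniform bounds for $t\in[t_0,1]$. For (i), this holds because $q^\circ/\nu_1$ and its gradient grow at most exponentially. Thus $s$ has the required regularity, and (1) has a unique solution on $(0,1]$.

We now use the mimicking theorem (Brunick and Shreve, 2013, Corollary 3.7). It states that an Itô process with unit diffusion and a drift $b_t$ satisfying $\mathbb E\int\|b_t\|dt<\infty$ has the same one-time marginals as a weak solution of the SDE with drift $\mathbb E[b_t\mid X_t=x]$. Hence (1), started from $q+\kappa\mu_1$, has marginals $\rho_t$.

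Each component drift has expected norm $O(t^{-1/2})$. For (ii) this is explicit. In (i) and (iii) the field is $\mathbb E[X_0-X_t\mid X_t]/t$, and the process is a mixture of Brownian bridges with integrable endpoints. Therefore $\int_0^1\!\int\|s\|\rho_t\,dx\,dt<\infty$, so $X_0$ exists and $s$ is admissible.

Letting $t\downarrow0$ gives
$$S(s)+\kappa\int Q_s(\cdot\mid y)\,\mu_1(y)\,dy=r\nu+\tau+\kappa\mu,$$
which implies (8).

**The loss.** Let $\rho_t^{jb}$ be the density of the component of type (ii) indexed by $(j,b)$. By convexity,
$$\mathcal E(s;\mu)\le\mathcal E(s_\nu;\mu)+2\Lambda^2\int_0^1\frac{I(t)}{t^2}\,dt,\qquad I(t)=\sum_{j,b}\int\mu_t\,\frac{\rho_t^{jb}}{\rho_t}.$$
Apply Fact 1 to the normalization of $\nu$, whose mass is at most one. The first term is then at most $\mu(Z)\log(1/\lambda)\le17\varepsilon^4$.

To bound $I(t)$, let $\alpha\le\mu$ be a measure carried by a convex set. Suppose this set is at distance at least $\Delta$ from a convex set containing the Gaussian means of $\rho_t^{jb}$. Separate the two sets by a hyperplane at distance at least $\Delta/2$ from each. Bound $\alpha_t\rho_t^{jb}/\rho_t$ by $\rho_t^{jb}/\kappa$ on the side of $\alpha$, and by $\alpha_t$ on the other side. The one-dimensional Gaussian tail bound gives
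$$\int\alpha_t\,\frac{\rho_t^{jb}}{\rho_t}\le\frac2\kappa\,e^{-\Delta^2/(8t)}.$$

There are at most $N^3\le\varepsilon^{-24}$ triples $(i,j,b)$. For $t\ge2\varepsilon$, take $\alpha=\mu^\circ|_{U_i}$ and bound the contribution of $\mu|_Z$ by its mass. For $t\le2\varepsilon$, take $\alpha=\mu|_{U_i}$. We obtain
$$I(t)\le\begin{cases}\varepsilon^6+2\varepsilon^{-33}e^{-A^2/32}\le2\varepsilon^6,&t\ge2\varepsilon,\\[2pt]2\varepsilon^{-33}e^{-\eta^2/(8t)},&t\le2\varepsilon.\end{cases}$$
Since $1/\eta=O(\ell^{3/2})$, it follows that
$$\mathcal E(s;\mu)\le17\varepsilon^4+2\Lambda^2\Big(\varepsilon^5+16\,\varepsilon^{-33}\eta^{-2}e^{-\eta^2/(16\varepsilon)}\Big)\le\varepsilon.\qquad∎$$

The second lemma shows that different clusters barely interact.

**Lemma 2.** *In the setting of Lemma 1:*

*(a) If $i\notin F$, $j\ne i$ and $\mu^\circ(U_j)>0$, then $r_i\le w_i\varepsilon^{20}$ on $U_j$.*

*(b) If $\tau(Z)=0$, then $\mu^+(Z)\le\mu(Z)/2$.*

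*(c) If $i\notin F$, then $\mu^+(U_i)\ge w_i/2$.*

*Proof.* (a) By (S3), the restrictions $\alpha=\mu^\circ|_{U_j}$ and $\alpha'=\mu^\circ|_{U_i}$ both have mass at least $\varepsilon^8/2$. Use $\nu*h\ge2\sqrt{(\alpha*h)(\alpha'*h)}$ and Jensen's inequality for $t\mapsto t^{-1/2}$. For $x\in U_j$ this gives
$$r_i(x)\le w_i\,\varepsilon^{-8}\sup_{z\in U_j;\ x',z'\in U_i}\int\frac{h(y-x)\,h(y-x')}{\sqrt{h(y-z)\,h(y-z')}}\,dy.$$
Let $\Delta=\|c_i-c_j\|\ge50A$. By (6), the logarithm of the integral is at most
$$-\tfrac58(\Delta-2A)^2+\tfrac12(\Delta+2A)^2+2A^2\le-86A^2,$$
which proves (a).

(b) The measure $\nu$ has mass at least $\frac12$, and all points involved lie in $B(0,2/\varepsilon)$. By (7), $\lambda r_i\le2w_i\varepsilon^{20}$ on $\bigcup_jU_j$. Hence $\mu^+(Z)\le(2\varepsilon^{20}+\kappa)\mu(Z)$.

(c) By the two preceding bounds, $r_i\nu$ has mass at most $3w_i\varepsilon^{20}$ outside $U_i$. Now apply (8), using $\kappa\le\varepsilon w_i$. ∎

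*Proof of Theorem 2.* We proceed in rounds. At the start of each round we have a state with these additional properties:

- $F$ is an initial segment of the indices, and $w(F)\ge100\varepsilon^7$.
- For $i\notin F$, the measure $\mu|_{U_i}$ is carried by $B(c_i,\frac12)$, and $U_i\cap Z=\emptyset$.

**Initialization.** Take $s_0=s_p$, so that $M_0=0$ and $p^{(1)}=p$. Let $F$ be the shortest initial segment with $w(F)\ge100\varepsilon^7$, and let $Z=\bigcup_{j\in F}U_j$. By (4), $w(F)\le101\varepsilon^7\le\varepsilon^6$. Thus $(p,F,Z)$ has all the required properties.

**One round.** Suppose that some index is not free. Let $J$ be the longest block of indices following $F$ with $w(J)\le w(F)/50$. It is nonempty by (4).

Put $a_n=\frac12+n\eta$, and let $n^*$ be the largest $n$ with $a_n\le A$. Then $L<n^*\le2LA^2$. Define the *generations*
$$G_0=\bigcup_{i\in J}B(c_i,\tfrac12),\qquad G_n=\{c_i+a_n\mathbf e:i\in J\}\quad(n\ge1).$$
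At step $n=1,\dots,n^*$, apply Lemma 1 with the deposit
$$\tau_n=\frac{w(F)}{w(J)}\sum_{i\in J}w_i\,\delta_{c_i+a_n\mathbf e}.$$
After step 1, add $\bigcup_{j\in F}U_j$ to $Z$. After each step $n\ge L$, add $G_{n-L}$ to $Z$.

By (8), a step creates mass at new locations only through its deposit. So each $\tau_n$ is a valid deposit, and $\tau_n(Z)=0$. We now check by induction that each step produces a state.

*Conditions (S2) and (S3).* From step 1 onwards, the regions $U_j$ with $j\in F$ lie in $Z$. For $i\notin F\cup J$, Lemma 2(c) applies. For $i\in J$, the newest atom lies outside $Z$ and has mass at least $50w_i-\kappa\ge49w_i$.

*Condition (S1).* By Lemma 2(b), each step at least halves the mass of the existing set $Z$. It therefore suffices to show that the newly discarded mass is at most $\varepsilon^6/2$. After step 1, Lemma 2(a) and (8) bound this mass by $\varepsilon^{20}+\kappa$.

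For the generations, consider step $n+1$ with $n\ge1$. Let $i\in J$ and $b=c_i+a_n\mathbf e$. Let $x\in G_g\cap U_i$, where $G_g$ has not been discarded, so that $n-L<g\le n$. Since $\nu\ge49w_i\delta_b$, (7) gives
$$r_i(x)\le\frac1{49}\sup_{x'\in B(c_i,1/2)}e^{\|x-b\|\,\|x'-b\|}.$$
If $g\ge1$, the exponent is at most $L\eta(A+\frac12)\le1$. If $g=0$, then $n<L$ and the exponent is at most $(1+L\eta)^2\le2$.

With Lemma 2(a) and (8), the step therefore multiplies the mass of $G_g$ by at most
$$\frac{e^2}{49}+\varepsilon^{20}+\kappa\le e^{-1}.$$
Every generation undergoes at least $L-1$ such steps before it is discarded. Its mass at that time is at most $e^{1-L}\le e\,\varepsilon^7\le\varepsilon^6/2$. This proves (S1).

At the end of the round, the undiscarded generations satisfy $a_g\ge A-L\eta\ge A-1$. We may therefore replace $F$ by $F\cup J$ while keeping (S2) and (S3). The next round can then begin.

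**Counting the rounds.** Suppose that an index $i$ follows $J$. Maximality of $J$ and (4) give
$$1.02\,w(F)<w(F\cup J)+w_i\le1.01\,w(F\cup J).$$
So $w(F)$ grows geometrically, and all indices are free after $O(\ell)$ rounds. Each round has $O(\ell^2)$ steps.

Apply Lemma 1 once more, with $\tau=\delta_{b^*}$. The output gives $b^*$ mass at least $1-\kappa$. To make this happen at a prescribed $K\ge C\ell^3$, first use $s_p$ for the required number of iterations, which leaves $p$ unchanged. From iteration $K$ onwards, use exact updates.

Finally, let $V$ be the set of points closer to $b^*$ than to every $c_j$. Gaussian tail bounds give $q(V)\le e^{-A^2}$ and $q^{(K)}(V)\ge1-\kappa-Ne^{-A^2}$. Hence ${\rm TV}(q,q^{(K)})\ge1-\varepsilon$. ∎

## C Proofs Related to the Guarantees

Write $Hg=g*h$ and $\delta=\sqrt{\varepsilon/2}$. The following lemma isolates the part of an iteration that the training loss controls.

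**Lemma 3.** *Suppose that $\mathcal E(s;\mu)\le\varepsilon$ and $G\ge1$. Let $\mu^+=S(s)$, $\omega=\min\{q/\mu_1,G\}$ and $r=H\omega$. There is a nonnegative measure $\xi$ of mass at most $G\delta$ such that $\mu^++\xi\ge r\mu$.*

*Proof.* Since $q\ge\omega\mu_1$, we have $\mu^+\ge\int Q_s(\cdot\mid y)\,\omega\mu_1\,dy$. Also $\int P_\mu(\cdot\mid y)\,\omega\mu_1\,dy=r\mu$. Take
$$\xi=\int\big(P_\mu(\cdot\mid y)-Q_s(\cdot\mid y)\big)_+\,\omega\mu_1\,dy.$$
Its mass is at most $G\delta$ by Pinsker's inequality, Jensen's inequality and Fact 1. ∎

### C.1 Proof of Proposition 1

In this subsection, let $\eta=\varepsilon^{1/3}$ and $d_H^2(a,b)=\int(\sqrt a-\sqrt b)^2$. For a probability measure $\mu$, let $f$ be the density of its absolutely continuous part with respect to $p$. Define
$$V(\mu)=\eta-\int\log(f+\eta)\,dp,\qquad\theta=\frac f{f+\eta},\qquad\gamma=\int(1-\theta)\,dp.$$

Let $\chi(t)=t-1-\log t\ge0$. Since $\int f\,dp\le1$, we have $V(\mu)\ge\int\chi(f+\eta)\,dp\ge0$. Where $f+\eta\ge\sqrt\eta$, we have $1-\theta\le\sqrt\eta$. Elsewhere, $\chi(f+\eta)\ge\ell/6-1$. Therefore
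$$\gamma\le\varepsilon^{1/6}+\frac{6V(\mu)}{\ell-6}.\tag{9}$$

Apply Lemma 3 with $G=e^2$, and take absolutely continuous parts. The logarithm is $1/\eta$-Lipschitz on $[\eta,\infty)$, so
$$V(\mu)-V(\mu^+)+\frac{e^2\delta}\eta\ge\int\log(\theta r+1-\theta)\,dp\ge\int\theta\log r\,dp\ge\int q'\log\omega,$$
where $q'=(\theta p)*h$. The last two steps use concavity of the logarithm.

The function $q'$ satisfies $q'\le q$ and has integral $1-\gamma$. For all $t\ge0$,
$$t\log\min\{t,e^2\}\ge2t-2\sqrt t=(t-1)+(\sqrt t-1)^2.$$
Apply this with $t=q'/\mu_1$ to get
$$\int q'\log\omega\ge d_H^2(q',\mu_1)-\gamma\ge\tfrac12d_H^2(q,\mu_1)-2\gamma.$$
The second inequality uses $d_H^2(q,q')\le\gamma$ and the triangle inequality.

Now let $V_k=V(p^{(k)})$ and $\rho=12/(\ell-6)\le13/\ell$. Since ${\rm TV}\le d_H$, combining these bounds with (9) gives
$$V_{k+1}\le(1+\rho)V_k-\tfrac12{\rm TV}(q,q^{(k)})^2+7.3\,\varepsilon^{1/6}.$$
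Multiply by $(1+\rho)^{-k}$ and sum over $1\le k\le K$. Using $\sum_{k=1}^K(1+\rho)^{-k}\ge K/(1+K\rho)$, we obtain
$$\min_{1\le k\le K}{\rm TV}(q,q^{(k)})^2\le2V_1\Big(\frac1K+\rho\Big)+14.6\,\varepsilon^{1/6}.$$

By Fact 1 and convexity, $V_1\le\eta+D_{\rm KL}(p\|p^{(1)})\le\eta+M_0$. This proves the first claim, and the second follows from (2). ∎

### C.2 Proof of Proposition 2

Let $T=\ell/12\ge15$, $\alpha=1/T$ and $G=e^{2T}$. Define
$$\psi(z)=\alpha\big(e^{T(1-1/z)}-1\big),\qquad m(z,r)=\Big(\frac{1-\alpha}z+\frac\alpha r\Big)^{-1}.$$
The function $\psi$ is increasing, and $0<\psi+\alpha<\alpha e^T$. The potential (5) is
$$\Psi(\mu)=\sup_g\Big\{\int q\log g-\int\psi(Hg)\,d\mu\Big\},$$
where $g$ ranges over measurable functions with $0<g\le G$ and $\int q\log g>-\infty$. It is finite and nonnegative.

The argument rests on one scalar inequality.

**Lemma 4.** *Let $0<z\le G$, $r>0$ and $m=m(z,r)$. Then*
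$$\psi(m)+r\log(z/m)\le r\,\psi(z).\tag{10}$$
*Moreover, $\log z\le\psi(z)$.*

*Proof.* Put $v=1-1/z$. We have $T(1-1/m)=(T-1)v+1-1/r$ and $e^{1-1/r}\le r$. Hence $\psi(m)\le\alpha(re^{(T-1)v}-1)$. Dividing (10) by $r$ and using $e^v-1\ge v$, it suffices to prove
$$\log\frac zm-\frac\alpha r+\alpha\le\alpha v\,e^{(T-1)v}.\tag{11}$$

Let $y=z/m=1-\alpha+\alpha z/r>1-\alpha$. The left side of (11) equals
$$\varphi(y)=\log y-\frac{y-1+\alpha}z+\alpha,$$
which is concave in $y$ and maximal at $y=z$.

Suppose first that $z\le1-\alpha$. Then $\varphi(y)\le\varphi(1-\alpha)\le-\alpha^2/2$. The right side of (11) is at least $-\alpha/(e(T-1))\ge-\alpha^2/2$, so (11) holds.

Suppose now that $z>1-\alpha$, so that $v>-1/(T-1)$. Since $\varphi(z)=-\log(1-v)-(1-\alpha)v$, it remains to check
$$-\log(1-v)-v\le\alpha v\big(e^{(T-1)v}-1\big).$$

- For $-1/(T-1)<v\le0$, the left side is at most $v^2/2$. The right side is at least $(1-e^{-1})(1-\alpha)v^2\ge v^2/2$.
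- For $0\le v\le\frac12$, the left side is at most $\frac{v^2}2+\frac{v^3}{3(1-v)}\le\frac56v^2$. The right side is at least $(1-\alpha)v^2\ge\frac56v^2$.
- For $v\ge\frac12$, the left side is at most $\log z\le2T$. The right side is at least $(e^{(T-1)/2}-1)/(2T)\ge2T$, because $T\ge15$.

This proves (10).

For the last claim, if $z>1-\alpha$, choose $r$ so that $m=1$ and apply (10). Otherwise $\log z\le-\alpha<\psi(z)$. ∎

**Lemma 5.** *If $\mathcal E(s;\mu)\le\varepsilon$ and $\mu^+=S(s)$, then*
$$\Psi(\mu^+)\le\Big(1+\frac1{T(T-1)}\Big)\Psi(\mu)+\alpha e^{3T}\delta.$$

*Proof.* Take $\omega$ and $r$ from Lemma 3. Let $E=\{q>G\mu_1\}$ and $\beta=1-\int r\,d\mu$. Then $\beta=\int(q-G\mu_1)_+\le q(E)$.

*Step 1: transferring a test function.* Fix a test function $g$. Set $z=Hg$ and $g'=m(g,\omega)$, so that $0<g'\le G$.

The harmonic mean $m$ is jointly concave. So is the map
$$(g,\omega)\mapsto\omega\log\frac g{m(g,\omega)}=\omega\log\Big(1-\alpha+\frac{\alpha g}\omega\Big),$$
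because it is the perspective of a concave function. Jensen's inequality therefore gives
$$Hg'\le m(z,r),\qquad H\Big(\omega\log\frac g{g'}\Big)\le r\log\frac z{m(z,r)}.$$

Outside $E$ we have $q=\omega\mu_1$. On $E$ we have $q\ge\omega\mu_1$ and $\log(g/g')\le0$, because $\omega=G\ge g$ there. Consequently
$$\int q\log\frac g{g'}\le\int\mu_1\,\omega\log\frac g{g'}\le\int r\log\frac z{m(z,r)}\,d\mu\le\alpha G.$$
In particular, $g'$ is also a test function. Lemma 4 and the monotonicity of $\psi$ now give
$$\int q\log g-\int r\,\psi(z)\,d\mu\le\int q\log g'-\int\psi(Hg')\,d\mu\le\Psi(\mu).\tag{12}$$

*Step 2: the uncontrolled mass.* Integrate $\psi(z)+\alpha\in(0,\alpha e^T)$ against both sides of $\mu^++\xi\ge r\mu$. This gives
$$\int\psi(z)\,d\mu^+\ge\int r\,\psi(z)\,d\mu-\alpha\beta-\alpha e^{3T}\delta.$$
Combine this with (12) and take the supremum over $g$:
$$\Psi(\mu^+)\le\Psi(\mu)+\alpha\beta+\alpha e^{3T}\delta.$$

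*Step 3: bounding $\beta$.* Use the test function $g=1+(e^T-1)\mathbf 1_E$. Since $\psi(1)=0$ and $\psi'\le e^T$ on $[1,\infty)$,
$$\int\psi(Hg)\,d\mu\le e^{2T}\mu_1(E)\le q(E).$$
Thus $\Psi(\mu)\ge(T-1)\,q(E)\ge(T-1)\beta$, which completes the proof. ∎

**Lemma 6.** *We have $\Psi(p)=0$. For every probability measure $\mu$, ${\rm TV}(q,\mu_1)^2\le8T\,\Psi(\mu)$.*

*Proof.* For every test function, Jensen's inequality and Lemma 4 give
$$\int q\log g\le\int\log(Hg)\,dp\le\int\psi(Hg)\,dp.$$
Hence $\Psi(p)=0$.

For the second claim, let $\Delta={\rm TV}(q,\mu_1)$, $a=\Delta/(4T)$ and $g=1+a\mathbf 1_{\{q>\mu_1\}}$. We have $\log(1+a)\ge a-a^2/2$. For $0\le x\le\alpha$, we also have $\psi(1+x)\le\alpha(e^{Tx}-1)\le x+Tx^2$. Therefore
$$\Psi(\mu)\ge a\Delta-2Ta^2=\frac{\Delta^2}{8T}.\qquad∎$$

*Proof of Proposition 2.* Set $p^{(0)}=p$. Since $M_0\le\varepsilon$, Lemma 5 applies at every step, including the first. Starting from $\Psi(p)=0$ and using $e^{3T}\delta\le\varepsilon^{1/4}$, we get
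$$\Psi(p^{(k)})\le T\,\varepsilon^{1/4}\exp\Big(\frac k{T(T-1)}\Big).$$
Now apply Lemma 6, noting that $\sqrt8\,T\le\ell$ and $\frac1{2T(T-1)}\le\frac{80}{\ell^2}$. ∎

### C.3 Proof of Proposition 3

Write $\mathcal L(\nu)=D_{\rm KL}(q\|\nu*h)$, and let $\nu\otimes h$ be the joint law of a sample from $\nu$ and its noisy version. Let $\Pi_k(dx,dy)=P_{\nu_{k-1}}(dx\mid y)\,q(y)\,dy$, whose first marginal is $p^{(k)}$.

For every $\nu$, data processing and the chain rule give
$$\mathcal L(\nu)\le D_{\rm KL}(\Pi_k\|\nu\otimes h)=D_{\rm KL}(p^{(k)}\|\nu)+D_{\rm KL}(\Pi_k\|p^{(k)}\otimes h),$$
with equality when $\nu=\nu_{k-1}$. It follows that $\mathcal L(p^{(k)})\le\mathcal L(\nu_{k-1})$ and $\mathcal L(\nu_k)\le\mathcal L(\nu_{k-1})+\varepsilon$. Since $\mathcal L(\nu_0)\le\varepsilon$, the upper bound follows.

For the example, let $v=1/K$, $p=\mathcal N(0,v)$ and $b=\sqrt{2\varepsilon v}$. Take $\nu_k=\mathcal N(m_k+b,v)$, where $m_0=0$ and $m_{k+1}=(m_k+b)/(1+v)$. The Gaussian posterior formula gives $p^{(k)}=\mathcal N(m_k,v)$, so each fitting error equals $\varepsilon$. Moreover,
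$$m_K=\frac bv\big(1-(1+v)^{-K}\big)\ge\frac b{2v}.$$
Hence $\mathcal L(p^{(K)})=m_K^2/(2(1+v))\ge K\varepsilon/8$. ∎
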